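# On Rounding Budgeted Allocations: A Short Proof of the Factor 3/4

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *maximum budgeted allocation* (MBA) problem, a seller distributes $m$ indivisible items among $n$ agents and wants to collect as much as possible. Each agent pays the sum of its bids on the items it gets, up to its budget. Chakrabarty and Goel, and independently Srinivasan, showed that the natural LP relaxation can be rounded within a factor of $3/4$. We give a short, self-contained proof of both forms of this theorem:

- If no bid exceeds its agent's budget, which is no loss of generality, a deterministic polynomial-time algorithm collects at least $3/4$ of the LP optimum.
- If no bid exceeds $\beta\le 1$ times its agent's budget, the factor is $1-\beta/4$.

The rounding repeats a single step. The step exists because a homogeneous linear system has more unknowns than equations, and it never decreases an explicit potential.

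## 1 Introduction

Budgets are among the simplest ways for a buyer to have diminishing returns, and they are a standard feature of advertising auctions. If items can be divided, selling to budgeted buyers is a linear program. If they cannot, the problem is NP-hard. The main theorem of Chakrabarty and Goel [CG10] says that indivisibility costs at most a quarter of the revenue, and that an allocation meeting this bound can be found efficiently. This paper gives a simpler proof of that theorem.

### 1.1 Maximum Budgeted Allocation

**Definition 1** *An instance of MBA has a set $A$ of $n$ agents, a set $Q$ of $m$ items, rational budgets $B_i>0$ and rational bids $b_{ij}\ge 0$. An allocation gives disjoint sets $\Gamma(i)\subseteq Q$ to the agents, and its revenue is $\sum_i\min\big(B_i,\sum_{j\in\Gamma(i)}b_{ij}\big)$. The task is to maximize revenue. For rational $0<\beta\le1$, an instance belongs to $\beta$-MBA if $b_{ij}\le\beta B_i$ for all $i,j$.*

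Replacing $b_{ij}$ by $\min(b_{ij},B_i)$ affects no payment. We always do this first, so every instance belongs to $1$-MBA.

**Previous and Related Work:** The factor $0.618$ of Garg, Kumar and Pandit [GKP01] was raised to $1-1/e$ by Andelman and Mansour [AM04] and to $2/3$ by Azar et al. [ABK+08]. Chakrabarty and Goel [CG10] and Srinivasan [Sri08] reached $3/4$. Further proofs of this factor were given by Kalaitzis et al. [KMN+14] and by Kalaitzis [Kal16]. The latter paper also obtains $3/4+c$, for a constant $c>0$, from the stronger configuration LP. Any constant factor above $15/16$ is NP-hard to achieve [CG10], and Viswanathan [Vis26] lowers this threshold to $227/243$ under the Unique Games Conjecture.

**Our results:** We reprove that a deterministic polynomial-time algorithm for $\beta$-MBA collects at least $1-\beta/4$ times the LP optimum (Theorem 2.3). The case $\beta=1$ is Theorem 2.3 of [CG10]. The only outside results we use are that rational linear programs and rational linear systems can be solved in polynomial time [Sch86]. We do not treat the hardness results of [CG10] or the running time of their primal-dual algorithm.

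### 1.2 Relations to other proofs

**Iterative rounding and primal-dual:** The proof in [CG10] first shows that some LP optimum is supported on a forest with at most one unspent budget per tree. It then applies one of three allocation rules, builds a residual instance in which some agents carry artificial bids, and solves the LP again. The primal-dual algorithm of the same paper avoids this work but loses a further factor $1-\epsilon$.

**Bucket rounding:** The proofs in [KMN+14, Kal16] follow Shmoys and Tardos [ST93]. They sort each agent's items into buckets, decompose a point of the bipartite matching polytope into matchings, and estimate the expected overspending across all the buckets of an agent.

**Dependent rounding:** Srinivasan's proof [Sri08], which builds on [ABK+08], is the closest to ours. After the support has been made a forest, it shifts the solution randomly along paths. An agent's fractional spending is protected until the agent is down to one fractional item, and its expected loss is bounded from that moment. We take this idea from there, and our algorithm can be viewed as a deterministic form of his.

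Our other tools are also known. Finding a direction by counting equations, while protecting those with two or more fractional items, is a technique from scheduling on unrelated machines [KMPS09], with roots in [LST90]. Moving to the better end of a segment is the principle of pipage rounding [AS04]. Comparing the payment function with its chords, as in Claim 2.1, is the local curvature viewpoint of Kell and Sun [KS21].

The simplification comes from two choices. One is a potential that does all the accounting. The other is to leave unprotected an agent with the fewest fractional items, which makes the same step work whether or not the support has cycles. The proof therefore needs no cycle-breaking phase, forest, matching decomposition, residual instance or probabilistic analysis. The LP is solved once, and the rounding uses no structural property of its solution.

### 1.3 The LP Relaxation for MBA

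For $x\in\mathbb R^{A\times Q}$, let $L_i(x):=\sum_j b_{ij}x_{ij}$ be the *load* of agent $i$. The relaxation is

$$
LP:=\max\Big\{\sum_i L_i(x)\;:\;L_i(x)\le B_i\ \ \forall i;\quad \sum_i x_{ij}\le 1\ \ \forall j;\quad x\ge0\Big\}.\tag{1}
$$

No allocation has revenue above $LP$. Indeed, take its indicator vector and scale down the row of each overloaded agent until its load equals its budget. The result is feasible, and its objective value is the revenue.

The factor $1-\beta/4$ is the best possible against (1), as the following example shows (for $\beta=1$ it is from [AM04]). Two agents have budget $1$, and both bid $\beta$ on a common item. Each also has private items, with bids at most $\beta$ summing to $1-\beta/2$. Splitting the common item evenly gives $LP=2$, while the best revenue is $2-\beta/2$.

## 2 A direct rounding algorithm for MBA

Fix an instance of $\beta$-MBA, and write $\rho:=1-\beta/4$ and $f_i(s):=\min(B_i,s)$. A *fractional allocation* is a vector $x\in[0,1]^{A\times Q}$ with $\sum_i x_{ij}=1$ for every item $j$. Its loads may exceed the budgets. Call a pair $(i,j)$ *fractional* if $0<x_{ij}<1$, and let the *degree* of an agent be the number of fractional pairs containing it.

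Define the *credit* of agent $i$ by

$$
c_i(x):=\begin{cases}
f_i(L_i(x)) & \text{if $i$ has degree } 0,\\
(1-\theta)f_i(\ell)+\theta f_i(\ell+b) & \text{if $i$ has degree } 1,\\
\rho\, f_i(L_i(x)) & \text{if $i$ has degree at least } 2.
\end{cases}
$$

In the middle line, $\theta$ is the agent's share of its one fractional item, $b$ is its bid on that item, and $\ell$ is the sum of its bids on the items it holds entirely. This line is affine in $\theta$, and it agrees with the first line when $\theta$ is $0$ or $1$.

Our potential is $C(x):=\sum_i c_i(x)$. For integral $x$ it is exactly the revenue. The next claim is the only numerical estimate in the proof.

**Claim 2.1** *For every fractional allocation $x$ and every agent $i$, we have $c_i(x)\ge\rho f_i(L_i(x))$.*

**Proof:** Only degree $1$ needs an argument. There the claim reads

$$
(1-\theta)f_i(\ell)+\theta f_i(\ell+b)\ \ge\ \rho\, f_i(\ell+\theta b).\tag{2}
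$$

As functions of $\theta\in[0,1]$, the left side is affine, and the right side is affine apart from a possible breakpoint where $\ell+\theta b=B_i$. Inequality (2) is clear at $\theta=0$ and $\theta=1$, so it remains to check the breakpoint. There the right side is $\rho B_i$, and the left side is

$$
(1-\theta)(B_i-\theta b)+\theta B_i\;=\;B_i-\theta(1-\theta)\,b\;\ge\;B_i-\tfrac14\beta B_i\;=\;\rho B_i.\qquad\square
$$

We now make $x$ integral without losing potential.

---

**Algorithm 1** MBA-ROUND

Start from a fractional allocation $x$. While its set $F$ of fractional pairs is nonempty, do the following.

1. Let $a$ be an agent of least positive degree. Find a nonzero $d\in\mathbb R^{A\times Q}$, vanishing outside $F$, such that
   - $\sum_i d_{ij}=0$ for every item $j$ occurring in $F$, and
   - $L_i(d)=0$ for every agent $i\ne a$ of degree at least $2$.
2. The line $\{x+td: t\in\mathbb R\}$ meets the cube $[0,1]^{A\times Q}$ in a segment. Replace $x$ by the endpoint with the larger value of $C$, breaking ties arbitrarily.

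---

**Claim 2.2** *The vector $d$ always exists, and MBA-ROUND reaches an integral allocation within $nm$ iterations.*

**Proof:** There are $|F|$ unknowns. The shares of an item sum to $1$, so an item occurring in $F$ occurs at least twice. Hence there are at most $|F|/2$ item equations. Each agent with an equation also occurs at least twice, and the pairs containing $a$ belong to none of these agents. Hence there are fewer than $|F|/2$ agent equations. The system is homogeneous with fewer equations than unknowns, so it has a nonzero solution.

By the item equations, every point of the segment is a fractional allocation. Entries outside $F$ do not move, and at each endpoint some entry in $F$ has become $0$ or $1$. Thus $|F|$ drops in every iteration. $\square$

**Theorem 2.3** *Given an instance of $\beta$-MBA, an allocation with revenue at least $(1-\beta/4)\cdot LP$ can be found in deterministic polynomial time. In particular, whenever bids are at most budgets, one obtains revenue at least $\frac34\cdot LP$.*

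**Proof:** Take an optimal solution $x^*$ of (1), and give the unsold share of each item to an arbitrary agent. No load decreases, so the resulting fractional allocation $x$ has $f_i(L_i(x))\ge L_i(x^*)$ for all $i$. Let $z$ be the output of MBA-ROUND on $x$. By Lemma 2.4 below and Claim 2.1,

$$
\text{revenue}(z)\;=\;C(z)\;\ge\;C(x)\;\ge\;\rho\sum_i f_i(L_i(x))\;\ge\;\rho\cdot LP.
$$

For the running time, it remains to check that the numbers stay short. The coefficients in Step 1 are zeros, ones and bids. Gaussian elimination therefore yields an integer vector $d$ whose bit length is polynomial in the size of the original instance. Suppose the current entries have a common denominator $D$, and the pair $(i,j)$ becomes integral. Then $t$ is $-x_{ij}/d_{ij}$ or $(1-x_{ij})/d_{ij}$, so the new entries have the common denominator $D\,|d_{ij}|$. Each of the at most $nm$ iterations thus adds polynomially many bits. $\square$

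**Lemma 2.4** *No iteration of MBA-ROUND decreases $C$.*

**Proof:** Consider an iteration starting at $x$, and let $\deg(i)$ denote the degree of $i$ at $x$. For $x+td$ on the segment, put

$$
G(t):=\sum_{\deg(i)\le1}c_i(x+td)\;+\sum_{\deg(i)\ge2}\rho\, f_i\big(L_i(x)+tL_i(d)\big).
$$

Then $G(0)=C(x)$, and $G(t)\le C(x+td)$ by Claim 2.1. Moreover, $G$ is monotone in $t$:

- If $\deg(a)=1$, the agent equations make the second sum constant. Every term of the first sum is affine in $t$, so $G$ is affine.
- If $\deg(a)\ge2$, no agent has degree $1$, so the first sum is constant. In the second sum only the term of $a$ can vary, and it is a nondecreasing function of an affine function of $t$.

Hence at one of the two endpoints, $C(x+td)\ge G(t)\ge G(0)=C(x)$. $\square$

## 3 Discussion

The analysis of the rounding uses only two facts about the payment functions $f_i$: they are nondecreasing, and they satisfy (2). Suppose, then, that arbitrary nondecreasing functions $f_i:\mathbb R_+\to\mathbb R_+$ satisfy (2) with some $\rho\in(0,1]$, for all $\ell\ge0$, all $\theta\in[0,1]$ and all bids $b$ of agent $i$. The same argument turns any fractional allocation $x$ into an integral one $z$ with $\sum_i f_i(L_i(z))\ge\rho\sum_i f_i(L_i(x))$. For concave functions, the best such $\rho$ is the reciprocal of the largest local multiplicative curvature in the sense of Kell and Sun [KS21], who approach this factor with a primal-dual algorithm.

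By the example in Section 1.3, no rounding can guarantee more than $3/4$ of the value of (1) on all instances. We do not know whether an equally simple potential for the configuration LP would give the factor $3/4+c$ of [Kal16].
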